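# Tight Sweep Bounds for an Augmented Lagrangian Method for Block-Structured Packing Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented Lagrangian method of Wang, Zhang, Pu, Gao and Wen for block-structured integer programs runs block coordinate descent between multiplier updates. With exact block updates, this inner loop is known to be finite. We bound its length for programs with $m$ coupling packing constraints that each block satisfies on its own. For two blocks, the worst-case number of sweeps is $\Theta(2^m)$. It is $\Theta(2^m/\sqrt m)$ when the penalty exceeds twice the range of each block's Lagrangian cost. For every fixed number of blocks $p\ge4$, it is $\Theta(m2^m)$. The lower bounds hold from specified starting points, on instances with shortest-path blocks, $O(m)$ variables and $O(m)$-bit costs. Dynamic programming solves these instances in $O(m)$ arithmetic operations. Starting from zero multipliers, the bound $\Omega(2^m/\sqrt m)$ also holds for the complete method, however often the multipliers are updated. For three blocks, a factor of $m$ remains open.

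**Index Terms.** Integer programming, augmented Lagrangian method, block coordinate descent, lower bounds, Gray codes

## 1 Introduction

We study the block-structured packing program

$$\min\ c^\top x\quad\text{s.t.}\quad Ax\le\mathbf 1,\quad x_j\in X_j,\ \ j=1,\dots,p.\tag{1}$$

Here $x=(x_1;\dots;x_p)$ has $n$ entries, each $X_j$ is a nonempty set of $0/1$ vectors, and $A=(A_1\cdots A_p)$ has $m$ rows. In train timetabling, a block is the path of one train, and a row is a resource that at most one train may occupy.

Wang, Zhang, Pu, Gao and Wen [1] approach (1) through the augmented Lagrangian

$$L(x,\lambda,\rho)=c^\top x+\lambda^\top(Ax-\mathbf 1)+\frac\rho2Q(x),\qquad Q(x)=\|(Ax-\mathbf 1)_+\|^2 .\tag{2}$$

Between updates of $\lambda\ge0$ and $\rho>0$, their augmented Lagrangian method (ALM) runs block coordinate descent (BCD). A *sweep* of BCD minimizes $L$ exactly over $x_1,\dots,x_p$ in turn. We use the convention that a block keeps its value if that value is still a minimizer. For fixed $\lambda,\rho$ and a starting point in $X_1\times\dots\times X_p$, let $T$ be the number of sweeps that change the iterate.

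Lemma 4.1 of [1] states that $T$ is finite. We ask how far this statement can be strengthened, under the following assumption.

**Assumption 1.1.** The entries of $A$ are $0$ or $1$, and $A_jx_j\le\mathbf 1$ for all $j$ and all $x_j\in X_j$.

The first condition is Assumption 3.1 of [1]. Assumption 3.2 of [1] serves to obtain the second condition along the iterates. That suffices for our upper bounds, since unvisited points can be deleted from $X_j$ without changing a run.

### 1.1 Related Work

Finite termination of BCD for integer programs was studied by Jäger and Schöbel [2]. The method of [1] is also covered in the survey [3]. For a proximal linear variant, [1, Theorem 4.2] gives the iteration bound $\lceil(2C\sqrt n+\kappa n)/\kappa\rceil$, where $C=\max\|\nabla L\|$ and $\kappa=\rho\|A\|_2^2$. This quantity is polynomial on our two-block instances with $\rho=4$, so no such bound holds for exact updates.

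Under Assumption 1.1, $L$ is the potential of a congestion game [4], and BCD is a best-response dynamics. Finding an equilibrium is PLS-complete for network congestion games [5], and for restricted network games with three players [6] or two players [7]. Long local searches on instances of bounded width are also known [8]. For example, Kaznatcheev and Volgering [9] force $10(2^k-1)$ single flips on $8k$ variables of pathwidth three. Exponential behavior is therefore known in related models. To our knowledge, its rate of growth in the number of coupling rows has not been determined. In (2), moreover, all rows carry the same penalty, and for fixed $p$ the coupling term takes only $O(m)$ values.

Our lower bounds are related to snakes, that is, induced paths in the hypercube. Snakes of constant density are due to Evdokimov [10], with better constants in [11], [12]. We borrow from [10], [13] the idea of coloring the steps of a Gray code with boundedly many colors to exclude shortcuts; see also [12, Section 4]. We additionally need the coloring and a monotone cost to be computed by networks of bounded width, and we need a version for words of fixed weight. The orderings we use are the classical reflected and revolving-door Gray codes [14].

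### 1.2 Contributions

Write $f_j(x_j)=(c_j+A_j^\top\lambda)^\top x_j$. We call the penalty *dominant* if

$$\rho>2\left(\max_{X_j}f_j-\min_{X_j}f_j\right)\quad\text{for every } j.$$

For given $\lambda$, every sufficiently large penalty is dominant. We prove the following bounds under Assumption 1.1.

| Case | Every run | Some run |
|---|---|---|
| $p=2$ | $T\le2^m$ | $T=2^{m-14}-3$ |
| $p=2$, dominant penalty | $T\le8\binom m{\lfloor m/2\rfloor}+1$ | $T=\Omega(2^m/\sqrt m)$ |
| fixed $p\ge4$ | $T\le3p^3m2^m$ | $T=\Omega(m2^m)$ |

(i) The upper bounds hold for arbitrary real costs and multipliers. They do not depend on the sizes of the blocks.

(ii) The lower bounds hold on instances of size $n=O(m)$ whose blocks are shortest-path problems. With two blocks, BCD can thus be as slow, up to a constant factor, as trying all ways of dividing the rows between the blocks. With four blocks, it can take $\Omega(m)$ sweeps for each subset of the rows.

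(iii) The second construction gives a lower bound for the complete ALM started at $\lambda=0$. It also improves a bound of Parida and Moura [15] on cover-free families on paths to one that is optimal up to an additive constant.

### 1.3 Notation and Organization

Let $[m]=\{1,\dots,m\}$. The *footprint* of $x_j$ is the set of rows in which $A_jx_j$ equals $1$. We say that the block *uses* these rows. A *collision* between two blocks is a row that both use. For $p=2$, $Q$ is the number of collisions. We identify a word $z\in\{0,1\}^d$ with a subset of $[d]$, and call it odd or even according to its weight $|z|$.

Section 2 proves the upper bounds. Sections 3 and 4 construct the instances with two and four blocks. Section 5 gives the two applications, and Section 6 concludes.

## 2 Upper Bounds for the BCD Method

Assumption 1.1 holds throughout this section. Every change of a block strictly decreases $L$. After a block has been updated, it has the smallest $f_j$ among all points of $X_j$ with its footprint.

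**Theorem 2.1.** *If $p=2$, then $T\le2^m$. For every $p\ge2$, we have $T\le3p^3m2^m$.*

*Proof.* Let $p=2$, and let $U_t$ be the footprint of block 1 after sweep $t\ge1$. The value of $f_1$ is determined by $U_t$, and block 2 has just minimized against $U_t$. Hence $U_t$ determines $L$ after sweep $t$. It follows that $U_1,\dots,U_T$ are distinct.

For general $p$, put $g_j=\frac2\rho(f_j-\min f_j)$, so that BCD minimizes $Q+\sum_jg_j$. A single block can change $Q$ by at most $2pm$. Thus, from the end of the first sweep on, each $g_j$ lies in $[0,2pm]$ and takes at most $2^m$ values. The integer

$$F=Q+\sum_j\lfloor g_j\rfloor$$

then lies in $[0,3p^2m)$.

A change of block $j$ strictly decreases $Q+g_j$. Since $Q$ is an integer, the change either decreases $F$, or preserves $F$ and decreases the fractional part of $g_j$. At each value of $F$ there are at most $p(2^m-1)$ changes of the second kind. Counting also the first sweep and the changes of the first kind, we obtain

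$$T\le3p^2m\cdot p(2^m-1)+3p^2m\le3p^3m2^m.\qquad\square$$

The next proof derives a set-pair condition of Bollobás type [16]. It then applies Sperner's theorem [17], which says that an antichain of subsets of $[m]$ has at most $\binom m{\lfloor m/2\rfloor}$ members.

**Theorem 2.2.** *If $p=2$ and the penalty is dominant, then $T\le8\binom m{\lfloor m/2\rfloor}+1$.*

*Proof.* Let $(x_1^t,x_2^t)$ be the iterate after sweep $t$, with footprints $U_t,V_t$. By dominance, an update first minimizes the number of collisions and then minimizes $f_j$. Hence

$$|U_t\cap V_t|\ge|U_{t+1}\cap V_t|\ge|U_{t+1}\cap V_{t+1}|,$$

and $I_k=\{t\in[T-1]:|U_t\cap V_t|=k\}$ is an interval.

Both blocks change in every sweep $t$ with $2\le t\le T-1$. Otherwise sweep $t$ or sweep $t+1$ would change nothing. Therefore $f_1(x_1^t)$ and $f_2(x_2^t)$ both decrease strictly along $I_k$.

For $s,t\in I_k$ with $t\ge s+2$, we obtain

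$$|U_s\cap V_t|>k\quad\text{and}\quad|U_t\cap V_s|>k.\tag{3}$$

Indeed, if the first inequality failed, $x_2^t$ would be better than $x_2^s$ against $x_1^s$. If the second failed, $x_1^t$ would be better than $x_1^{s+1}$ against $x_2^s$.

Let $J_k$ consist of every second element of $I_k$, starting with the first. Consider the sets $U_t\setminus E$ with $t\in J_k$, $E\subseteq U_t\cap V_t$ and $|E|=\lfloor k/2\rfloor$. If two of them satisfy $U_s\setminus E\subseteq U_t\setminus E'$, then

$$|U_s\cap V_t|\le|E|+|(U_t\setminus E')\cap V_t|=k.$$

By (3), we have $s=t$, and then $E=E'$. So these sets are distinct and form an antichain, which gives

$$|J_k|\binom k{\lfloor k/2\rfloor}\le\binom m{\lfloor m/2\rfloor}.$$

Finally, $|I_k|\le2|J_k|$ and $\binom k{\lfloor k/2\rfloor}\ge2^{\lfloor k/2\rfloor}$. Summing over $k$ and using $\sum_{k\ge0}2^{-\lfloor k/2\rfloor}=4$ proves the bound. $\square$

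## 3 Lower Bounds for Two Blocks

All our instances belong to the following class.

**Definition 3.1.** For fixed $p$, a family of feasible instances of (1) with a $0/1$ matrix $A$ is *narrow* if the following conditions hold.

1. Each $X_j$ is the set of arc-incidence vectors of the source–sink paths in a layered network. The networks have the same number $O(m)$ of layers, with $O(1)$ arcs per layer.
2. Each row of $A$ involves the arcs of only one layer, the same layer in all networks.
3. Costs have $O(m)$ bits, and an arc with nonzero cost has a zero column in $A$.

A narrow instance has $n=O(m)$. It satisfies Assumption 1.1 as well as Assumptions 3.1 and 3.2(i) of [1]. Each block update is a shortest-path computation. The whole problem (1) is a shortest-path problem in the layerwise product of the networks, which has $O(m)$ arcs.

### 3.1 Two systems of moves

Fix $d\ge5$. The position of $z\in\{0,1\}^d$ in the reflected Gray code is its *rank*

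$$r(z)=\sum_{i=1}^d2^{i-1}\big((z_i+\dots+z_d)\bmod2\big).\tag{4}$$

This is a bijection onto $\{0,\dots,2^d-1\}$.

A *move* is a triple of words $\alpha\to\beta\to\gamma$, called its source, middle and target. It must have an odd source and follow one of the rules below, where $a,b\ge0$ and $w$ is any word of the appropriate length. Rules G1–G4 form the *Gray system*. Rules R1–R3 form the *revolving-door system*.

| Rule | Source $\alpha$ | Middle $\beta$ | Target $\gamma$ | Condition |
|---|---|---|---|---|
| G1 | $10w$ | $11w$ | $01w$ | |
| G2 | $11w$ | $10w$ | $00w$ | |
| G3 | $0^{b+1}10w$ | $0^{b+1}11w$ | $10^b11w$ | |
| G4 | $0^{b+1}11w$ | $0^{b+1}10w$ | $10^b10w$ | |
| R1 | $0^b10w$ | $0^b11w$ | $0^b01w$ | |
| R2 | $1^a0^{b+1}11w$ | $1^a0^{b+1}10w$ | $1^{a+1}0^b10w$ | $a$ even |
| R3 | $1^{a+1}0^b10w$ | $1^a0^{b+1}10w$ | $1^a0^{b+1}11w$ | $a$ odd |

Each arrow flips one letter, so middles are even and targets are odd. Given the rule, any one of the three words determines the move. For the word $1^{a+1}0^b10w$, this uses the prescribed parity of $a$.

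The next lemma is classical [14]. We include a proof for these forms of the rules.

**Lemma 3.1.** *Every move has $r(\gamma)>r(\alpha)$. Viewed as arcs from source to target, the Gray moves form one path through all $2^{d-1}$ odd words. For each odd $k<d$, the revolving-door moves with $|\alpha|=k$ form one path through all words of weight $k$.*

*Proof.* By (4), flipping the letter after the first $1$ of an odd word increases its rank by one. So does flipping the first letter of an even word. A Gray move performs these two flips, and every odd word except $0^{d-1}1$ is the source of exactly one Gray move. This settles the Gray system.

Revolving-door moves satisfy $|\gamma|=|\alpha|$. The last position where $\alpha$ and $\gamma$ differ is the one just before $w$. Since $\alpha$ is odd, $|w|$ is even in R1 and R3 and odd in R2. In each case, the suffix of $\gamma$ starting at that position is odd. Hence $r(\gamma)>r(\alpha)$.

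Take a word of weight $k$, and let $h\ge0$ be the length of its initial run of ones. Its occurrences as a source are as follows.

- If $h$ is odd, it is a source of R1 when $h=1$, and of R3 when $h\ge3$. In both cases $b=0$.
- If $h$ is even, consider the next $1$ after the initial run. If a $1$ follows it, the word is a source of R2. If a $0$ follows it, the word is a source of R1 when $h=0$, and of R3 when $h\ge2$.
- The only remaining word is $1^{k-1}0^{d-k}1$, which is not a source.

Thus all words but one have out-degree one.

A target with $h=0$ comes from R1, and a target with even $h\ge2$ comes from R2. A target with odd $h$ comes from R2 or R3, according as the next $1$ is followed by $0$ or $1$. Thus all in-degrees are at most one. An acyclic digraph with these degrees is a single path. $\square$

The *color* of a move is the tuple

$$(\text{rule},\ a\bmod3,\ b\bmod2,\ |\alpha|\bmod4),$$

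with absent parameters set to zero. The Gray system has at most $12$ colors, and the revolving-door system has at most $28$. These few colors suffice to exclude shortcuts.

**Lemma 3.2.** *Let $\mu$ and $\nu$ be moves of the same color. If the middle of $\nu$ is at Hamming distance one from the source or the target of $\mu$, then $\mu=\nu$.*

*Proof.* Each arrow of each rule flips the starred letter in one of five patterns:

$$P_0={\ast}w,\quad P_1=0^b1{\ast}w,\quad P_2=0^b{\ast}1w,\quad P_3=1^a0^{b+1}1{\ast}w,\quad P_4=1^a{\ast}0^b10w.$$

The Gray rules use $P_1$ and then $P_0$, with the exponent in $P_1$ equal to $0$ or $b+1$. Rule R1 uses $P_1,P_2$, rule R2 uses $P_3,P_4$, and rule R3 uses $P_4,P_3$.

The two words in the lemma therefore fit the same pattern, with opposite values of the star. Let $z$ be the word with star $0$ and parameters $a,b$. Let $\tilde z$ be the word with star $1$ and parameters $\tilde a,\tilde b$. Equality of the colors gives

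$$a\equiv\tilde a\pmod3,\qquad b\equiv\tilde b\pmod2,\qquad|\tilde z|\equiv|z|+1\pmod4.$$

So $z$ arises from $\tilde z$ by turning one $1$ into $0$. If that letter is the star of $\tilde z$, then $\mu$ and $\nu$ share a word in the same role, and hence $\mu=\nu$. Suppose it is another letter.

*Pattern $P_0$.* Then $z$ begins with $1$, which is impossible.

*Pattern $P_1$.* The first $1$ of $z$ must be followed by $0$. So the changed letter is the first $1$ of $\tilde z$. This gives $b=\tilde b+1$, a contradiction.

*Pattern $P_2$.* The first $1$ of $\tilde z$ is unchanged. This gives $b+1=\tilde b$, a contradiction.

*Patterns $P_3$ and $P_4$.* In both cases $z=1^a0^{b+1}10w$, so the first $1$ after the initial run is followed by $0$. If the changed position is $i\le\tilde a$, this forces $a=i-1$ and $\tilde a-i\le1$. Then $\tilde a-a\in\{1,2\}$, a contradiction. So the changed position exceeds $\tilde a$. For $P_3$, we get $a=\tilde a$, and the argument for $P_1$ applies to the rest of the word. For $P_4$, the changed letter lies after the star. Then $a\in\{\tilde a+1,\tilde a+2\}$, again a contradiction. $\square$

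### 3.2 The instances

Fix one of the two systems.

**States.** A *state* is a pair $s=(\mu,\phi)$ consisting of a move $\mu$ and a *phase* $\phi\in\{0,1,2,3\}$. Block 1 chooses a state of even phase, and block 2 chooses a state of odd phase. Each state holds a word, as follows.

| Kind of move | Phase 0 | Phase 1 | Phase 2 | Phase 3 |
|---|---|---|---|---|
| rising ($\alpha\subset\beta$) | $\alpha$ | $\beta$ | $\gamma$ | $\gamma$ |
| falling ($\alpha\supset\beta$) | $\alpha$ | $\alpha$ | $\beta$ | $\gamma$ |

For $\phi<3$, the successor of $(\mu,\phi)$ is $(\mu,\phi+1)$. The successor of $(\mu,3)$ is $(\nu,0)$, where $\nu$ is the move whose source is the target of $\mu$, if there is one. Two states are *linked* if one is the successor of the other.

By Lemma 3.1, the states form disjoint *chains*. The quantity

$$\theta(s)=2^{-d-3}\big(4r(\alpha)+\phi\big)\in[0,\tfrac12)$$

increases strictly along each chain.

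**Rows.** There are $d$ *data rows*. A state of block 1 with word $u$ uses the data rows in $u$. A state of block 2 with word $v$ uses those in $[d]\setminus v$.

There are also two *registers* of seven rows each, so $m=d+14$. Since $\binom73=35$, we can give the colors distinct $3$-subsets of $[7]$ as codes. The first register is active in phases $0,1,2$, and the second in phases $1,2,3$. In an active register, block 1 uses the code of its color, and block 2 uses the complement of the code of its color. Neither block uses rows of a register that is inactive in its phase.

A register active for both blocks is free of collisions exactly when their colors agree. Let $K$ be the total number of collisions in the registers.

**Costs.** Let $e(z)=1$ if $z$ is even, and $e(z)=0$ otherwise. Take $\lambda=0$. For states $s,s'$ of blocks 1 and 2, with words $u,v$, set

$$f_1(s)=-|u|-e(u)-\theta(s),\qquad f_2(s')=|v|-e(v)-\theta(s').$$

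We have $Q=|u\setminus v|+K$ and $|v|-|u|=|u\triangle v|-2|u\setminus v|$. Therefore

$$L=H(s,s')-\theta(s)-\theta(s'),\tag{5}$$

where

$$H=H_0+\Big(\frac\rho2-2\Big)|u\setminus v|+\frac\rho2K,\qquad H_0=|u\triangle v|-e(u)-e(v).$$

**Lemma 3.3.** *Take the Gray system with $\rho=4$, or the revolving-door system with any $\rho\ge4$. Then $H=0$ for linked states, and $H\ge2$ for all other pairs. In the revolving-door system, linked states have no collision.*

*Proof.* For linked states, $K=0$. Their words are either equal and odd, or at distance one with exactly one of them even. So $H_0=0$. Revolving-door moves have $\alpha,\gamma\subset\beta$ or $\beta\subset\alpha,\gamma$. For linked states of that system, the table of phases then gives $u\subseteq v$. This proves the assertions about linked states.

Now consider any pair, and note that $H\ge H_0+2K$.

Suppose first that $u$ and $v$ are both even. Then block 1 is in phase 2 of a falling move, and block 2 is in phase 1 of a rising move. The colors differ and both registers are active, so $K\ge2$. As $H_0\ge-2$, we obtain $H\ge2$.

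Otherwise $H_0$ is an even integer that is at least $-1$, and hence is nonnegative. Thus $H<2$ forces $H_0=K=0$. We show that the states are then linked.

If the phases are $0$ and $3$, both words are odd, and so $u=v$. The source of one move is the target of the other, as required.

For all other pairs of phases, some register is active for both blocks, so the colors agree. By the table of phases, the words are two sources, two targets, or a middle together with a source or target. In the first two cases the words are equal, so the moves coincide. In the last case the words are at distance one, so the moves coincide by Lemma 3.2. The phases are consecutive, and the states are linked. $\square$

**Lemma 3.4.** *Both families of instances have a narrow realization.*

*Proof.* A finite automaton guesses the color and the phase, and then reads the triples $(\alpha_i,\beta_i,\gamma_i)$ for $i=1,\dots,d$. To verify the rule and the color, it stores its position in the rule. It also stores running counts of $a$ modulo $6$, of $b$ modulo $2$, and of $|\alpha|$ modulo $4$. Each state $(\mu,\phi)$ has exactly one accepting run.

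Unroll this automaton into $d$ layers, keeping the even phases for block 1 and the odd phases for block 2. An arc in layer $i$ determines the letter $u_i$ or $v_i$, and hence whether data row $i$ is used. Append one layer for each register row.

Since $\alpha$ is odd,

$$\alpha_i+\dots+\alpha_d\equiv1+\alpha_1+\dots+\alpha_{i-1}\pmod2.$$

So the $i$th term of (4) is known in layer $i$. Apart from the weight of the word and the rank of the source, the costs depend only on the color and the phase. They are therefore sums of arc costs, each a bounded multiple of $1$ or a dyadic fraction with denominator at most $2^{d+3}$.

Finally, subdivide every arc, placing its cost on one half and its entry of $A$ on the other. The instance is feasible, because linked states with equal words have no collision. $\square$

### 3.3 The number of sweeps

**Theorem 3.1.** *Let $m\ge19$, $d=m-14$ and $\lambda=0$.*

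*(i) On the Gray instance with $\rho=4$, some starting point gives $T=2^d-3$.*

*(ii) On the revolving-door instance, for each odd $k<d$, some starting point gives $T=2\binom dk-3$ for every $\rho\ge4$. The iterates are feasible for (1) and do not depend on $\rho$.*

*Both families are narrow. At each nonfinal point of these runs, exactly one change of a single block decreases $L$.*

*Proof.* Let $s_0,s_1,\dots,s_{4q-1}$ be a chain consisting of $q$ moves, and start at $(s_0,s_1)$.

Suppose the blocks hold $s_i$ and $s_{i+1}$. Changing one block alters the $\theta$-terms in (5) by less than $1/2$. By Lemma 3.3, a change to an unlinked pair therefore increases $L$. Since $\theta$ increases along the chain, the only improving change replaces $s_i$ by $s_{i+2}$, when that state exists.

Thus the iterate after $t$ sweeps is $(s_{2t},s_{2t+1})$, and $T=2q-1$. Lemma 3.1 gives $q=2^{d-1}-1$ in case (i), and $q=\binom dk-1$ for the chain with sources of weight $k$ in case (ii). Feasibility and narrowness follow from Lemmas 3.3 and 3.4. $\square$

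Taking $k$ odd with $|k-d/2|\le1$ gives $T=\Omega(2^m/\sqrt m)$ in (ii). Since this covers all dominant penalties, it matches Theorem 2.2. Scaling the costs replaces $\rho=4$ by any prescribed positive penalty. Because the improving change is unique, reordering the blocks or accepting inexact improvements cannot reduce the number of changes.

## 4 A Lower Bound for Four Blocks

Two further blocks can restart the Gray chain $\Omega(m)$ times. They move slowly along the data rows, and the cost that they save pays for the restarts.

**Theorem 4.1.** *For every fixed $p\ge4$, there are narrow instances and starting points for which $T=\Omega(m2^m)$ at $\lambda=0$ and $\rho=2$.*

*Proof.* It suffices to treat $p=4$, since we can add blocks consisting of one path that uses no row. Put $D=300$, and let $d\ge D$.

**Construction.** Blocks 1 and 2 choose states $s,s'$ of the Gray system, with words $u,v$. They use the data rows and registers as before. We duplicate each register row, so the registers contribute $2K$ to $Q$.

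Blocks 3 and 4 choose integers $y,y'\in\{D,\dots,d\}$. Block 3 uses the data rows $[y]$, and block 4 uses $[d]\setminus[y']$. Data row $i$ is then used $2+\Delta_i$ times, where $\Delta=u-v+\mathbf 1_{[y]}-\mathbf 1_{[y']}$. Its contribution to $Q$ is

$$(1+\Delta_i)_+^2=1+2\Delta_i+\chi(\Delta_i).$$

Here $\chi$ takes the values $3,1,0,1,4$ at $-2,-1,0,1,2$. The sum of the linear terms is $2(|u|-|v|+y-y')$, which we cancel through the block costs. What remains is $\Xi=\sum_i\chi(\Delta_i)$. It satisfies $\|\Delta\|_1\le\Xi\le2\|\Delta\|_1$, and $\Xi=|u\triangle v|$ when $y=y'$.

Suppose two blocks carry labels $\ell,\ell'$ from fixed finite sets. We can add any nonnegative integer function $\omega(\ell,\ell')$ to $Q$ with a constant number of rows. For each pair $(\ell,\ell')$, create $\omega(\ell,\ell')$ rows. The first block uses them when its label is $\ell$, and the second uses them when its label is $\ell'$.

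We apply this device to the labels $y\bmod D$, $y'\bmod D$, $\pi(s)$ and $\pi(s')$. Here $\pi=0$ on the first two states $s_0,s_1$ of the chain, $\pi=20$ on the last two states, and $\pi=50$ elsewhere.

Let $\iota(y)=0$ if $D$ divides $y$, and $\iota(y)=1$ otherwise. Let $\psi(\delta)=1$ if $\delta\equiv0\pmod D$, let $\psi(\delta)=0$ if $\delta\equiv1\pmod D$, and let $\psi(\delta)=D$ otherwise. With $\eta=2^{-d-3}$, choose the block costs so that, up to a constant,

$$\begin{aligned}L={}&\Xi+2K-e(u)-e(v)-\theta(s)-\theta(s')\\&+\psi(y-y')+\iota(y)\big(\pi(s)+\pi(s')\big)\\&-50\lceil y/D\rceil-50\lfloor y'/D\rfloor-\eta(y+y').\end{aligned}\tag{6}$$

When $y=y'$, the first line is the two-block function (5) with $\rho=4$. We denote that function by $L_2(s,s')$. Lemma 3.3 gives $L_2>-1$.

There are $m=d+O(1)$ rows. The networks of blocks 1 and 2 need finitely many additional flags to recognize the four special states. The network of block 3 reads $1^y0^{d-y}$, pays its cost at the last $1$, and remembers $y\bmod D$. Block 4 is analogous. To make (1) feasible, give each block one more path that uses no row and is too expensive ever to be chosen. The resulting family is narrow.

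**Blocks 3 and 4 take only unit steps.** Suppose that $|u\triangle v|\le1$ and $y-y'\in\{0,1\}$, so that $\Xi+\psi\le4$. Change $y$ or $y'$ so that the new difference $\delta$ lies outside $\{0,1\}$. Put $\Lambda=\max\{|\delta|+1,D\}$.

After the change, $\Xi\ge|\delta|-1$, and either $\psi=D$ or $|\delta|\ge D-1$. Hence $\Xi+\psi\ge\Lambda-2$.

The changed variable has moved by at most $\Lambda$. The $\pi$-term falls by at most $100$, and the $\eta$-term by less than $1$. The rounded terms fall by at most $50(\Lambda/D+1)\le\Lambda/3$. Thus $L$ increases by at least $2\Lambda/3-107>0$.

Under these conditions, we therefore need to consider only unit steps that keep $y-y'\in\{0,1\}$.

**One round.** A round begins with $(s,s')=(s_0,s_1)$ and with $y=y'$ a multiple of $D$. It has three stages.

*Stage 1: traversal.* While $y$ and $y'$ stay fixed, blocks 1 and 2 minimize $L_2$. They advance as in Theorem 3.1, and $|u\triangle v|\le1$ throughout.

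In each of the first $2^d-4$ sweeps, blocks 3 and 4 face $\pi(s)=\pi(s')=50$ and $\Xi+\psi\le2$. Increasing $y$ would raise $L$ by at least $100-50-\eta-2>0$. Decreasing $y'$ would raise it by at least $50-2>0$. So both stay fixed, and blocks 1 and 2 reach the last two states in sweep $2^d-3$.

*Stage 2: release.* Suppose that $y+D\le d$. The words of the last two states are $10^{d-2}1$ and $0^{d-1}1$. The words of $s_0,s_1$ are $10^{d-1}$ and $110^{d-2}$. Each pair differs in exactly one position, which is $1$ or $2$. Since $y,y'\ge D$, both pairs give $\Xi+\psi=2$ whenever $y-y'\in\{0,1\}$.

Consequently, in sweep $2^d-3$, block 3 increases $y$ by one. This changes $L$ by $40-50-\eta<0$. Block 4 then increases $y'$ by one, which also decreases $L$.

*Stage 3: reset.* In the next sweep, $y=y'$ and $\iota(y)=1$. So blocks 1 and 2 minimize $L_2+\pi(s)+\pi(s')$.

Since $K\le6$, choosing $s=s_0$ gives $L_2+\pi(s)\le2+12=14$. Every other choice gives more than $19$. Hence block 1 returns to $s_0$. As $L_2(s_0,s_1)\le0$, block 2 then returns to $s_1$. The same comparison keeps them there while $\iota(y)=1$.

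The $\pi$-term now vanishes. In each sweep, block 3 and then block 4 advance by one, each decreasing $L$ by at least $\eta$. When they reach the next multiple of $D$, a new round begins.

**Counting.** Start from $(s,s',y,y')=(s_0,s_1,D,D)$. Stage 1 is executed $\lfloor d/D\rfloor$ times, so

$$T\ge\lfloor d/300\rfloor\,(2^d-3)=\Omega(m2^m).\qquad\square$$

## 5 Applications

Both applications use the revolving-door instance, with $d=m-14\ge5$ and an odd $k$ such that $|k-d/2|\le1$. Let $s_0,s_1,\dots$ be the chain with sources of weight $k$.

### 5.1 The complete ALM

One might hope to avoid a long inner loop by interrupting it. The multiplier update of [1] is

$$\lambda\leftarrow\big(\lambda+\sigma(Ax-\mathbf 1)\big)_+,$$

where $\sigma\ge0$ is a step size. Algorithm 4 of [1] also never decreases $\rho$, and it calls a repair step only at infeasible iterates.

**Corollary 5.1.** *Run this ALM with exact block updates from $x=(s_0,s_1)$, $\lambda=0$ and $\rho\ge4$. Allow any step sizes, any nondecreasing penalties, and any numbers of sweeps between multiplier updates, with each inner loop resuming from the last iterate. The initial optimality gap is less than $1$. The gap exceeds $1/4$ throughout the first*

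$$2\binom{d-1}k-1=\Omega(2^m/\sqrt m)$$

*sweeps.*

*Proof.* By induction, the iterates are those of Theorem 3.1(ii). Indeed, they are feasible, so $\lambda$ stays zero and the repair step is never called.

By (5), every feasible point costs more than $-1$. The starting point costs at most $0$, so its gap is less than $1$.

The $\binom{d-1}k$ words of weight $k$ that end in $0$ have rank below $2^{d-1}$, and they come first in the chain. The states of their moves have $\theta<1/4$. Hence the cost exceeds $-1/2$ during the stated sweeps.

On the other hand, $100^{d-5}101$ is a source of rank at least $\frac34\cdot2^d$. Phases 0 and 1 of its move form a feasible point of cost at most $-3/4$. $\square$

**Remark 5.1.** The timetabling experiments in [1] start from $x=0$. The same chain can be reached from there when $\rho\ge8d$.

Add two rows, and give block 1 a path $s^*$ of cost $-2d$ that uses only these rows. Let every state of block 2 use the first new row, and let every state except $s_1$ use the second. The first sweep from zero produces $(s^*,s_1)$. From then on, $s^*$ incurs a penalty of at least $4d$ and is never chosen, so the run continues with $(s_2,s_3)$.

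Only the first new row can acquire a positive multiplier. This adds a constant for block 2 and makes $s^*$ more expensive, so it does not affect the subsequent iterates.

### 5.2 Cover-free families on paths

Call a sequence of subsets of $[m]$ *cover-free* if the union of two consecutive members contains no other member. Parida and Moura [15] construct such sequences of length $N$ on $1.893\log_2N+O(1)$ points.

**Corollary 5.2.** *The least $m$ that admits a cover-free sequence of length $N$ is*

$$\log_2N+\tfrac12\log_2\log_2N+O(1).$$

*Proof.* For states in the chosen chain, $|u|=k-e(u)$ and $|v|=k+e(v)$. Hence $H=\frac\rho2Q$. By Lemma 3.3, states of the two blocks in this chain have disjoint footprints exactly when they are linked.

So the footprint of $s_{2t+1}$ avoids those of $s_{2t}$ and $s_{2t+2}$, and meets that of every other $s_{2t'}$. The footprints of $s_0,s_2,s_4,\dots$ therefore form a cover-free sequence. Its length is $2\binom dk-2=\Omega(2^m/\sqrt m)$.

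Conversely, each interior member of a cover-free sequence has two neighbors, so it contains no other member. Sperner's theorem gives $N-2\le\binom m{\lfloor m/2\rfloor}$. Solving the two bounds for $m$ proves the claim. $\square$

## 6 Conclusion

For packing constraints satisfying Assumption 1.1, we have replaced the finite termination of exact BCD by bounds that are tight up to constant factors. The worst case is $\Theta(2^m)$ sweeps for two blocks, $\Theta(2^m/\sqrt m)$ for two blocks with a dominant penalty, and $\Theta(m2^m)$ for each fixed $p\ge4$. Shortest-path blocks of bounded width already attain these orders.

The lower-bound constants are small, especially for four blocks, and the costs use $\Theta(m)$ bits. The results therefore do not conflict with the fast runs reported in [1]. They show that a polynomial guarantee needs further hypotheses, such as bounded cost precision.

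Two cases remain open. For three blocks, our bounds are $\Omega(2^m)$ and $O(m2^m)$. For a dominant penalty and fixed $p\ge3$, they are $\Omega(2^m/\sqrt m)$ and $O(m2^m)$.
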